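\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\vac}{|0\rangle}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Exact Spectrum of the Minimal $k$--Body Embedded Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ spinless fermions in $l\ge 2m$ degenerate levels with a
$k$--body interaction, $2\le k\le m$, whose matrix elements are all
equal. This is the minimal embedded ensemble of Benet, Rupp and
Weidenm\"uller, a complex Sachdev--Ye--Kitaev model without disorder.
We solve it for every $k$. The Hamiltonian commutes with a family of
two--body Gaudin operators whose coupling is fixed by $k$. Each non--zero
eigenvalue is the residue at the origin of a rational function built
from a Bethe polynomial, and these polynomials give the complete non--zero
spectrum. For fixed $k$, $m\to\infty$ and $m/l\to0$, the shifted and
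rescaled non--zero eigenvalues follow a one--sided L\'evy law. For fixed
$k$ and $l\to\infty$, and with the systematic degeneracies removed, the
levels for $m=k+1$ are locally equidistant. For $m=k+2$ we study the levels
with two unpaired particles whose number, counted from the top, is of
order $l^{\alpha}$. Their pair correlation diverges for $0<\alpha<1$ and
is Poissonian for $1<\alpha<16/15$.
\end{abstract}

\section{Introduction}
\label{int}

Random--matrix theory describes the level statistics of many complex
quantum systems, although the forces in these systems act on only a few
particles at a time. The embedded ensembles of Mon and French~\cite{mon}
take this restriction into account: $m$ fermions in $l$ levels interact
through a random $k$--body force. Benet, Rupp and
Weidenm\"uller~\cite{brw} proposed to understand these ensembles by
placing them between two limiting ones. In the first, every allowed
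many--body matrix element carries its own random variable. In the second,
called EGE$_{\rm min}(k)$, a single random variable multiplies all terms
of the interaction.

In Ref.~\cite{brw}, EGE$_{\rm min}(k)$ is described as integrable, with
Poissonian statistics, for every $k$; see also the review~\cite{bw}. The
cases examined there are $k=1$ and $k=m$. In both, the Hamiltonian has
only two distinct eigenvalues. The argument for $k=1$ uses invariance
under permutations of the levels, and for $k\ge2$ the fermionic signs
destroy that invariance. What, then, is the spectrum of
EGE$_{\rm min}(k)$ for $1<k<m$, and which conserved quantities, if any,
make it integrable?

For $k=2$ the answer can be taken from other work. Iyoda, Katsura and
Sagawa~\cite{iks} showed that a class of Sachdev--Ye--Kitaev (SYK) models
containing this case is equivalent to a separable pairing force. They
gave its conserved charges and degeneracies. The Bethe ansatz for that
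force is known from nuclear physics~\cite{pan,bal}. For Majorana
fermions, uniform interactions of every order were solved by Fukai and
Katsura~\cite{fk}, following Ref.~\cite{ok}. Those Hamiltonians are
functions of free--fermion occupation numbers. The present one scatters
up to $\lfloor k/2\rfloor$ pairs at once, and we know of no solution for
$3\le k<m$.

In this paper we solve the model for all $2\le k\le m\le l/2$. With
$r=\lfloor k/2\rfloor$, the problem reduces to the operator
$(L^-)^r(L^+)^r$, where $L^+$ creates a pair with unequal amplitudes. Our
main result, Theorem~\ref{thm1}, diagonalizes this operator for every $r$
and arbitrary distinct positive amplitudes. Its eigenvalues are residues
of $P(t)/(t^{r+1}Q(t)^2)$, where $P$ is a known polynomial and $Q$ runs
through the solutions of one polynomial equation. For fixed $k$ and
$m/l\to0$ we then find the level density, which is not Gaussian. We also
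test the assertion of Poissonian statistics for fixed $k$. It fails for
$m=k+1$. For $m=k+2$ we locate, in the sectors with two unpaired
particles, the scale near the top of their spectrum at which Poissonian
pair correlation sets in.

Several of our tools are known. The cotangent amplitudes also occur in
Refs.~\cite{ok,fk}. The charges and their Bethe vectors are
Gaudin's~\cite{gau}. Our intertwining relation is an operator form of the
duality of the $p+\ii p$ pairing model~\cite{ilsz,lmm}. The description
of Gaudin spectra by differential equations and Wronskians, and
completeness results in other settings, are found in
Refs.~\cite{sv,mtv,lin}. In the theory of affine $sl_2$, products like
$(L^-)^r(L^+)^r$ occur as singular vectors~\cite{mff}, and conditions on
monodromy are familiar~\cite{fre}. We do not use that theory. The new step
in the solution is the evaluation of the $k$--body operator on every
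Gaudin eigenvector.

Section~\ref{def} reduces the model to pair operators. The charges are
studied in Section~\ref{cha}, and the eigenvalues are obtained in
Section~\ref{eig}. Sections~\ref{sha} and~\ref{flu} treat the level
density and the fluctuations. We conclude in Section~\ref{con}. A
lattice--point calculation is given in the Appendix.

\section{Definitions and Reduction to Pairs}
\label{def}

\subsection{Definitions}

Let $a_1^\dagger,\dots,a_l^\dagger$ be fermion creation operators. The
random factor in EGE$_{\rm min}(k)$ only rescales the spectrum, and we
omit it. The Hamiltonian is
\begin{equation}
V_k=A_k^\dagger A_k ,\qquad
A_k^\dagger=\sum_{j_1<\dots<j_k}a_{j_1}^\dagger\cdots a_{j_k}^\dagger ,
\end{equation}
acting on the states of $m$ particles. As in Ref.~\cite{brw}, we assume
$2m\le l$. We write
\[
k=2r+\kappa,\qquad \kappa\in\{0,1\},\qquad d=m-k ,
\]
and take $r\ge1$ unless stated otherwise.

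\subsection{Pair Operators}

Reordering the creation operators gives
$A_1^\dagger A_{2r}^\dagger=A_{2r+1}^\dagger$ and
$A_2^\dagger A_{2r-2}^\dagger=rA_{2r}^\dagger$. Indeed, the sums of signs
which arise are $\sum_{a=1}^{2r+1}(-1)^{a-1}=1$ and
$\sum_{1\le a<b\le 2r}(-1)^{a+b-1}=r$. Hence
$A_k^\dagger=(A_1^\dagger)^\kappa(A_2^\dagger)^r/r!$.

We pass to the orbitals
$c_\theta^\dagger=l^{-1/2}\sum_j e^{\ii j\theta}a_j^\dagger$, where
$-\pi<\theta\le\pi$ and $e^{\ii l\theta}=(-1)^{k-1}$. For
$\omega=e^{\ii\theta}\ne1$,
\[
\sum_{j=1}^l{\rm sgn}(j-i)\,\omega^j
=\ii\cot(\theta/2)\,\omega^i-\frac{\omega(1+\omega^l)}{1-\omega}.
\]
For even $k$ the last term vanishes. For odd $k$ it contributes to
$A_2^\dagger$ only terms containing $c_0^\dagger$, and all such terms are
removed by the factor $A_1^\dagger=\sqrt l\,c_0^\dagger$.

We call the two orbitals $\pm\theta_j$ the shell $j$, where
$\theta_j=\pi(2j-1+\kappa)/l$ and
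$1\le j\le\Omega=\lfloor(l-\kappa)/2\rfloor$. We put
\[
\eta_j=\cot(\theta_j/2),\qquad x_j=\eta_j^2,\qquad
S_j^+=\ii c_{\theta_j}^\dagger c_{-\theta_j}^\dagger ,
\]
together with $S_j^-=(S_j^+)^\dagger$ and $S_j^z=\frac12[S_j^+,S_j^-]$.
Then
\begin{equation}
\label{pair}
A_k^\dagger=(\sqrt l\,c_0^\dagger)^\kappa\,\frac{(L^+)^r}{r!},
\qquad L^\pm=\sum_j\eta_jS_j^\pm .
\end{equation}
Let $e_a$ be the elementary symmetric function of degree $a$ of
$x_1,\dots,x_\Omega$. Computing the norm of $A_{2a+\kappa}^\dagger\vac$
in both bases gives
\begin{equation}
\label{ea}
l^\kappa e_a=\binom{l}{2a+\kappa}.
\end{equation}

\subsection{Sectors and Duality}
\label{sec}

A shell holding exactly one particle is annihilated by $S_j^\pm$ and
$S_j^z$, and is called blocked. Every other shell is a spin $1/2$. For
odd $k$, $V_k$ vanishes unless the orbital $\theta=0$ is occupied, so we
assume that it is. If $l-\kappa$ is odd there is also an inert orbital
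$\theta=\pi$. Its occupation is denoted by $\zeta$, with $\zeta=0$ if it
is absent.

A sector is specified by $\zeta$, by the set $\mathcal B$ of blocked
shells, and by one of the $2^{|\mathcal B|}$ ways of occupying these
shells. It has $n=\Omega-|\mathcal B|$ unblocked shells. Let
$\mathcal H_q$ be the space of $q$ pairs in those shells. From now on
$\vac$ denotes the state of the sector without pairs.

On states with fewer than $r$ pairs, $V_k=0$. Otherwise the number of
pairs is $q+r$, where
\begin{equation}
\label{count}
\zeta+|\mathcal B|+2q=d ,
\end{equation}
and $V_k=l^\kappa(L^+)^r(L^-)^r/r!^2$. Since
$d+r\le\lfloor l/2\rfloor-\kappa\le\Omega$, we have
\begin{equation}
\label{range}
n\ge2q+r .
\end{equation}
The non--zero eigenvalues of $V_k$ in the sector are those of
$l^\kappa W$, where
\begin{equation}
W=\frac{(L^-)^r(L^+)^r}{r!^2}\qquad\mbox{on }\mathcal H_q .
\end{equation}
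The eigenvectors are related by $(L^+)^r$. This is a duality between $m$
and $m-k$ particles.

A diagonal similarity transformation turns $L^+$ into the total spin
operator $\sum_jS_j^+$, as in Ref.~\cite{iks}. On $\mathcal H_q$ the total
spin projection is $q-n/2\le-r/2$. Therefore $(L^+)^r$ is injective there,
and $W$ is positive definite. Summing over sectors with the help of
Eq.~(\ref{count}), we see that $V_k$ has rank $\binom{l-\kappa}{d}$.

\section{Conserved Charges}
\label{cha}

In this Section and the next we work in one sector and relabel its
unblocked shells $1,\dots,n$. The $x_j=\eta_j^2$ may be any distinct
positive numbers. We put
\[
P(t)=\prod_{j=1}^n(1+tx_j),\qquad z_j=-1/x_j,\qquad
u_j(t)=\frac1{1+tx_j}.
\]

\subsection{The Intertwining Relation}

For real $\rho$ we consider the Hermitean Gaudin operators
\begin{equation}
K_i(\rho)=-\rho S_i^z+\sum_{j\ne i}
\frac{2x_jS_i^zS_j^z+\eta_i\eta_j(S_i^+S_j^-+S_i^-S_j^+)}{x_i-x_j}.
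\end{equation}
In terms of the fermions these are two--body operators. With
$B(t)=\sum_j\eta_ju_j(t)S_j^+$, the spin commutation rules give
\begin{equation}
\label{comm}
[K_i(\rho),B(t)]=-u_i\Big\{\eta_iS_i^+\Big(\rho+2\sum_{j\ne i}tx_ju_jS_j^z\Big)
+2S_i^z\sum_{j\ne i}\eta_ju_jS_j^+\Big\}.
\end{equation}

We split $L^+=B(0)$ into $L_i=\eta_iS_i^+$ and the remainder $L'$. At
$t=0$, Eq.~(\ref{comm}) gives $[K_i(0),L^+]=-2S_i^zL'$. Now $L_i^2=0$,
$L_i$ anticommutes with $S_i^z$, and $L'$ commutes with both. Hence
\[
[K_i(0),(L^+)^r]=-2L'\sum_{a=0}^{r-1}(L^+)^aS_i^z(L^+)^{r-1-a}
=-2rS_i^zL'^{\,r}=-r\{S_i^z,(L^+)^r\}.
\]
This is the intertwining relation
\begin{equation}
\label{inter}
K_i(-r)\,(L^+)^r=(L^+)^r\,K_i(r).
\end{equation}
Together with its adjoint, it shows that $V_k$ commutes with every
$K_i(-r)$, and that $W$ commutes with every $K_i(r)$.

\subsection{Bethe Vectors}
\label{bet}

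The state $\vac$ is an eigenvector of $K_i(\rho)$. We subtract its
eigenvalue from $K_i(\rho)$ and call the result $\Lambda_i$. From
Eq.~(\ref{comm}),
\begin{align*}
[\Lambda_i,B(t)]\vac&=u_i(t)\Big\{B(t)+
\Big(\frac{tP'(t)}{P(t)}-\rho-1\Big)\eta_iS_i^+\Big\}\vac ,\\
[[\Lambda_i,B(t)],B(s)]&=-2\eta_iS_i^+
\Big\{\frac{t\,u_i(t)}{t-s}B(s)+\frac{s\,u_i(s)}{s-t}B(t)\Big\}.
\end{align*}
Let $t_1,\dots,t_q$ be distinct, non--zero and different from the $z_j$.
We put
\[
\psi=B(t_1)\cdots B(t_q)\vac,\qquad Q(t)=\prod_a(1-t/t_a).
\]
Moving $\Lambda_i$ through the factors of $\psi$, we find that the terms
containing $\eta_iS_i^+$ cancel if
\begin{equation}
\label{bethe}
\frac{t_aP'(t_a)}{P(t_a)}-\sum_{b\ne a}\frac{2t_a}{t_a-t_b}=\rho+1,
\qquad a=1,\dots,q .
\end{equation}
In that case $\Lambda_i\psi=\lambda_i\psi$ with
$\lambda_i=\sum_au_i(t_a)=z_iQ'(z_i)/Q(z_i)$. Moreover, $y=Q$ solves
\begin{equation}
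\label{ode}
ty''+\Big(\rho+1-\frac{tP'}{P}\Big)y'
+\sum_j\frac{\lambda_j}{t-z_j}\,y=0 .
\end{equation}
Indeed, the left--hand side divided by $Q$ is a rational function which
has no poles and vanishes at infinity.

We shall need the following independence property. Let $\mathcal F$ be the
space of functions of $x$ with basis $1,x,\dots,x^r$ and
$(1+t_ax)^{-1}$, $a=1,\dots,q$. For $\varphi\in\mathcal F$ let
$B[\varphi]=\sum_j\eta_j\varphi(x_j)S_j^+$. {\it If $n\ge2q+r$, the
monomials of degree $q$ in the $q+r+1$ operators $B[\varphi]$ belonging
to this basis, applied to $\vac$, are linearly independent.} In
particular, $\psi\ne0$.

To prove this, we note that a linear relation would give a non--zero
element of $\mathcal F^{\otimes q}$ which vanishes at every $q$--tuple of
distinct $x_j$. We fix the first $q-1$ arguments at such values. As a
function of the last argument, the element has at least $n-q+1>q+r$
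zeros. A non--zero member of $\mathcal F$ has at most $q+r$ zeros, so this
function vanishes identically. The same reasoning applies to its
coefficients in $\mathcal F^{\otimes(q-1)}$, and by induction the element
is zero.

This Subsection is purely algebraic. It remains valid for distinct
non--zero complex $x_j$.

\subsection{The Joint Spectrum}
\label{joi}

We first take $\rho$ large. For each set $\{j_1,\dots,j_q\}$ we insert
$t_a=z_{j_a}(1+v_a/\rho)$ into Eqs.~(\ref{bethe}). After division by
$\rho$ they read $1/v_a=1+O(1/\rho)$, and the implicit function theorem
gives a solution. For this solution $(-\rho)^{-q}\psi$ tends to
$\prod_a\eta_{j_a}S_{j_a}^+\vac$. Thus the Bethe vectors form a basis of
$\mathcal H_q$ for large $\rho$, whatever the value of $q$. Since
$[K_i(\rho),K_j(\rho)]$ is polynomial in $\rho$, we recover the fact that
the charges commute for all $\rho$.

For $\rho>0$ and arbitrary $\lambda_j$, Eq.~(\ref{ode}) has a unique
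power series solution $1+\sum_{a\ge1}y_at^a$, because the recursion
expresses $a(a+\rho)y_a$ through earlier coefficients. Each $y_a$ is a
polynomial in the $x_j$ and $\lambda_j$, of degree at most $a$ in the
latter. It is rational in $\rho$ and has no pole at $\rho>0$. Replacing
$\lambda_j$ by $\Lambda_j$ defines an operator series $\hat Q(t)$ on
$\mathcal H_q$.

At $z_j$ the exponents of Eq.~(\ref{ode}) are $0$ and $2$. With
$\tau=t-z_j$ the equation has the form
\[
y''+(-\tau^{-1}+a_0+\dots)y'+(b_{-1}\tau^{-1}+b_0+\dots)y=0 .
\]
All its solutions are holomorphic at $z_j$ if and only if
$b_{-1}^2+a_0b_{-1}+b_0=0$. This condition is polynomial in $\rho$ and
the $\lambda$'s. It holds for a Bethe vector, since $Q(z_j)\ne0$ and a
second solution is
\begin{equation}
\label{second}
Q(t)\int^t\frac{P(s)\,ds}{s^{\rho+1}Q(s)^2}.
\end{equation}
For large $\rho$, these conditions and the conditions $y_a=0$ for $a>q$
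therefore hold as operator identities on $\mathcal H_q$. Being rational
in $\rho$, they hold for all $\rho>0$. Hence {\it for every $\rho>0$ and
every joint eigenvalue $(\lambda_j)$ on $\mathcal H_q$, the series
solution is a real polynomial $Q$ of degree at most $q$, and all
solutions of Eq.~(\ref{ode}) are locally holomorphic at every $t\ne0$.}

Next we show that the joint spectrum is simple for $\rho>0$. We write a
vector of $\mathcal H_q$ as
$\sum_I\Phi(I)\prod_{j\in I}\eta_jS_j^+\vac$ and regard $\Phi$ as a
function of the pair occupations $\nu_j\in\{0,1\}$. Let $\Phi^{ij}$ be
obtained by exchanging $\nu_i$ and $\nu_j$. The definition of $K_i$
becomes
\begin{equation}
\label{occ}
(q-\Lambda_i)\Phi=(\rho+q)\nu_i\Phi+\sum_{j\ne i}
\frac{x_j\nu_i+x_i\nu_j}{x_i-x_j}\,(\Phi-\Phi^{ij}).
\end{equation}
For $\Phi=\prod_{j\in I}\nu_j$ and $i\notin I$, the right--hand side is
$(\rho+q-|I|)\nu_i\Phi$ plus terms of degree $|I|$. The coefficient is
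positive for $|I|<q$. By induction, polynomials in the $\Lambda_i$
applied to $\Phi=1$ produce all monomials of degree at most $q$, and these
span $\mathcal H_q$. Commuting Hermitean operators with a cyclic vector
have a simple joint spectrum, as claimed.

Finally, summing Eq.~(\ref{occ}) over $i$ gives
\begin{equation}
\label{sum}
\sum_j\lambda_j=q(n-\rho-q).
\end{equation}

\section{The Eigenvalues}
\label{eig}

The case $q=0$ serves as a guide. There $W$ is the squared norm of
$(L^+)^r\vac/r!$, which is the coefficient of $t^r$ in $P(t)$. In
general, $P$ must be replaced by $P/Q^2$.

\begin{theorem}
\label{thm1}
Let $r\ge1$, $q\ge0$ and $n\ge2q+r$, and let $x_1,\dots,x_n$ be distinct
and positive. There are exactly $\binom nq$ polynomials $Q$ of degree $q$
with $Q(0)=1$ for which
\begin{equation}
\label{wro}
t\,(G'Q-GQ')-r\,GQ+w\,t^rQ^2=P
\end{equation}
holds with some polynomial $G$ and some number $w$. They are real, and
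they correspond one--to--one to the joint eigenvectors of the $K_i(r)$ in
$\mathcal H_q$. On the eigenvector belonging to $Q$, the operator $W$ has
the eigenvalue
\begin{equation}
\label{res}
w=\mathop{\rm Res}_{t=0}\ \frac{P(t)}{t^{r+1}Q(t)^2}.
\end{equation}
\end{theorem}

In the proof we put $\rho=r$. Eq.~(\ref{wro}) is equivalent to
\begin{equation}
\label{prim}
\frac{P}{t^{r+1}Q^2}=\frac wt+\Big(\frac G{t^rQ}\Big)' ,
\end{equation}
so the number $w$ in Eq.~(\ref{wro}) is always given by Eq.~(\ref{res}).

\subsection{Completeness}

We start from a joint eigenvalue and its polynomial $Q$, of degree
$q'\le q$. The leading term of Eq.~(\ref{ode}) at infinity and
Eq.~(\ref{sum}) give $q'(n-r-q')=q(n-r-q)$. Since $n-r-q\ge q$, it
follows that $q'=q$. The second solution~(\ref{second}) is locally
holomorphic at every $t\ne0$. Hence $P/(t^{r+1}Q^2)$ has no residue at
such points, and its primitive is $w\ln t$ plus a rational function. That
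function times $Q$ has a pole of order $r$ at the origin and no other
finite pole. This proves Eq.~(\ref{prim}). Different joint eigenvalues
give different $Q$, because $Q$ determines the $\lambda_j$ through
Eq.~(\ref{ode}).

Conversely, let $(Q,G,w)$ solve Eq.~(\ref{wro}), and suppose first that
the zeros $t_a$ of $Q$ are simple. If $P(t_a)=0$, then $G(t_a)=0$, and the
left--hand side of Eq.~(\ref{wro}) has a multiple zero at $t_a$. But the
zeros of $P$ are simple. Thus $P(t_a)\ne0$. By Eq.~(\ref{prim}) the
residue of $P/(t^{r+1}Q^2)$ at $t_a$ vanishes, and this is
Eq.~(\ref{bethe}). By Section~\ref{bet}, $Q$ belongs to the non--zero
joint eigenvector $\psi$.

To include multiple zeros, we observe that $\deg G\le n-q$. For if $G$
had degree $g>n-q\ge q+r$, the left--hand side of Eq.~(\ref{wro}) would
contain a term of degree $g+q>n$ with coefficient proportional to
$g-q-r\ne0$. We now approximate $Q$ by polynomials of degree $q$ with
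simple zeros and constant term one. We keep $G$ and $w$ fixed and use
Eq.~(\ref{wro}) to define $P$. These polynomials $P$ have degree at most
$n$ and constant term one, and they converge to the given $P$. They
therefore belong to complex parameters converging to the given $x_j$. For
each of them the preceding paragraph supplies a joint eigenvector, which
we normalize. A subsequence converges to a joint eigenvector for the given
$x_j$, and $Q$ solves the corresponding Eq.~(\ref{ode}).

The correspondence is thus one--to--one. The joint spectrum being simple,
there are $\binom nq$ polynomials $Q$.

\subsection{The Residue Formula}

The operator $W$ commutes with the $\Lambda_i$, whose joint spectrum is
simple. Every joint eigenvector is therefore an eigenvector of $W$. We
first compute the eigenvalue when $Q$ has simple zeros, so that the
eigenvector is $\psi=\prod_aB(t_a)\vac$.

For any function $\varphi$, a calculation in each shell separately gives
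\begin{equation}
\label{gauss}
e^{sL^-}e^{B[\varphi]}\vac=\prod_j\big(1+sx_j\varphi(x_j)\big)\,
e^{B[\tilde\varphi]}\vac,\qquad
\tilde\varphi=\frac{\varphi}{1+sx\varphi}.
\end{equation}
We take
\[
\varphi(x)=1+\sum_{a=1}^q\frac{\epsilon_a}{1+t_ax},
\]
where $s$ and the $\epsilon_a$ are commuting variables with $s^{r+1}=0$
and $\epsilon_a^2=0$. Then $B[\varphi]=L^++\sum_a\epsilon_aB(t_a)$. We
project Eq.~(\ref{gauss}) onto $\mathcal H_q$ and take the coefficient of
$s^r\epsilon_1\cdots\epsilon_q$. On the left this gives $W\psi$.

On the right we have $\tilde\varphi=\sum_{i=0}^r(-sx)^i\varphi^{i+1}$.
Because $\epsilon_a^2=0$, all poles of this function of $x$ are simple.
Hence
\[
\tilde\varphi=\sum_{i=0}^r\alpha_ix^i+\sum_a\frac{\beta_a}{1+t_ax}.
\]
Each $\beta_a$ is divisible by $\epsilon_a$. Its part of first order in
the $\epsilon$'s is
\[
\epsilon_a\sum_i(i+1)(s/t_a)^i=\epsilon_a(1-s/t_a)^{-2}.
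\]
Thus $W\psi$ is expressed through the monomials of Section~\ref{bet}. In
$e^{B[\tilde\varphi]}$, the monomial $\prod_aB(t_a)$ has the coefficient
\[
\prod_a\beta_a=\epsilon_1\cdots\epsilon_q\,Q(s)^{-2}.
\]
This already contains every $\epsilon_a$, so the prefactor in
Eq.~(\ref{gauss}) contributes $P(s)$. The coefficient of $\psi$ in
$W\psi$ is therefore the coefficient of $s^r$ in $P(s)/Q(s)^2$. We know
that $W\psi$ is a multiple of $\psi$ and that the monomials are linearly
independent. Hence this coefficient is the eigenvalue, and
Eq.~(\ref{res}) holds.

It remains to remove the assumption of simple zeros. In Eq.~(\ref{wro})
we have $G(0)=-1/r$ and $\deg G\le n-q$. Adding a multiple of $t^rQ$ to
$G$ preserves both properties and the equation. We may thus assume that
$G$ has no term $t^r$. Then $G$ depends on $n-q-1$ parameters, $w$ is one
more, and a polynomial $Q$ with a multiple zero depends on $q-1$. The
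polynomials $P$ which admit such a solution lie in the image of a
polynomial map from $\mathbb C^{n-1}$. Their $n$ non--constant
coefficients therefore obey a non--trivial polynomial equation.

It follows that for a dense set of positive $(x_1,\dots,x_n)$ every $Q$
has simple zeros. On that set we have proved the operator identity
\begin{equation}
\label{op}
W=\mathop{\rm Res}_{t=0}\ t^{-r-1}P(t)\,\hat Q(t)^{-2}.
\end{equation}
Both sides are continuous in the $x_j$ as long as these are distinct and
positive. Hence Eq.~(\ref{op}) holds for all such $x_j$, and
Theorem~\ref{thm1} is proved. Eq.~(\ref{op}) also displays $W$ as a
polynomial of degree at most $r$ in the charges.

\subsection{The Spectrum of $V_k$}

We combine Theorem~\ref{thm1} with Eq.~(\ref{ea}). {\it For
$2\le k\le m\le l/2$, the non--zero eigenvalues of $V_k$ are
\begin{equation}
\label{main}
E=\mathop{\rm Res}_{t=0}\
\frac{\sum_a\binom l{2a+\kappa}t^a}
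{t^{r+1}\,Q(t)^2\prod_{j\in\mathcal B}\big(1+t\cot^2(\theta_j/2)\big)} .
\end{equation}
Here $(\zeta,\mathcal B,q)$ runs through the solutions of
Eq.~(\ref{count}), $Q$ runs through the solutions of Eq.~(\ref{wro}) for
the unblocked shells, and each choice is counted $2^{|\mathcal B|}$
times.} This is the central result of the paper.

We check it against the known cases. For $k=m$ there is one non--zero
eigenvalue, $E=\binom lm$. For $k=1$, Eq.~(\ref{pair}) gives
$V_1=l\,c_0^\dagger c_0$ directly. Both agree with Ref.~\cite{brw}. For
$k=2$ we obtain $E=\sum_{j\notin\mathcal B}x_j+2\sum_a1/t_a$, the
eigenvalue of the separable pairing force~\cite{pan,bal}.

As a four--body example we take $(k,m,l)=(4,6,12)$ and
$\mathcal B=\emptyset$. Then $q=1$, and Eq.~(\ref{bethe}) is $tP'=3P$.
The six levels are given by
\[
E=495+\frac{132}t+\frac3{t^2},\qquad
(t^2-1)(t^4+44t^3+166t^2+44t+1)=0 .
\]
Their sum is $1980$, which agrees with the trace $(n-r)e_r=4\cdot495$ of
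$W$.

The largest eigenvalue of a sector has an electrostatic description. By
Eq.~(\ref{range}), the function
\[
\prod_a\frac{t_a^{r+1}}{P(t_a)}\ \prod_{a<b}(t_a-t_b)^2
\]
attains a maximum at distinct points $t_a>0$. These points solve
Eqs.~(\ref{bethe}). Their Bethe vector has strictly positive components,
and $W$ has non--negative matrix elements. By the Perron--Frobenius
theorem, this vector belongs to the largest eigenvalue.

\section{Shape of the Spectrum}
\label{sha}

We measure the non--zero eigenvalues $E$ of $V_k$ by
\[
y=\Big[\binom lk-E\Big]\Big/\binom l{k-2}
\]
and count them with their multiplicities.

\begin{theorem}
\label{thm2}
Let $k\ge2$ be fixed and $l\to\infty$. For fixed $m>k$, the distribution
of $y$ converges weakly to that of a sum of the squares of $m-k$
independent standard Cauchy variables. For $m\to\infty$ with $m/l\to0$,
the distribution of $\xi=y/m^2$ converges weakly to the L\'evy law with
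density
\begin{equation}
\label{levy}
\frac1\pi\,\xi^{-3/2}\exp\Big(-\frac1{\pi\xi}\Big),\qquad\xi>0 .
\end{equation}
\end{theorem}

By Section~\ref{sec}, the numbers $y$ are the eigenvalues of
$Y=(e_r-W)/e_{r-1}$ on the space of $d$ particles in the $l-\kappa$
orbitals $\theta\ne0$. We use the basis of Slater determinants in these
orbitals and return to the original labels of the shells. Constants $C$
depend only on $k$. We have $x_j\le l^2/j^2$, and by Eq.~(\ref{ea}) $e_a$
is of order $l^{2a}$.

A diagonal element of $W$ equals $e_r^0$, where $e_a^0$ is the elementary
symmetric function of the $x_j$ of the empty shells. Let $\Sigma$ be the
sum of $x_j$ over the other shells. Sorting the monomials of $e_a$ gives
$\Sigma e_{a-1}^0\le e_a-e_a^0\le\Sigma e_{a-1}$. We use this for $a=r$
and $a=r-1$ and obtain
\begin{equation}
\label{diag}
0\le\Sigma-Y_{\rm diag}\le C\,\Sigma^2/l^2 .
\end{equation}

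\subsection{Fixed Particle Number}

All but a fraction $O(1/l)$ of the basis states contain no pair. These
states have $q=0$ and are eigenstates. For a basis state chosen at random,
the $d$ occupied angles are asymptotically independent and uniform on the
circle. For uniform $\theta$, the variable $\cot(\theta/2)$ is standard
Cauchy. With Eq.~(\ref{diag}) this proves the first statement.

\subsection{The Case $k\ll m\ll l$}

Now pairs may be numerous. Let $f=d/l$ and $J=f^{-3/2}$. We delete the
basis states which have a pair in a shell $j\le J$. Their fraction is
$O(Jf^2)$ and tends to zero. By eigenvalue interlacing, the deletion does
not affect the limiting distribution.

An off--diagonal element of $W$ moves pairs from a set $I'$ of shells to a
set $I$, with $|I|=|I'|=a$ and $1\le a\le r$. Its squared modulus is at
most $e_{r-a}^2\prod_{j\in I\cup I'}x_j$. In the remaining matrix both
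sets lie beyond $J$, and $T=\sum_{j>J}x_j\le Cl^2/J$. The fraction of
basis states with pairs in $a$ given shells is at most $Cf^{2a}$. The sum
of the squared off--diagonal elements of $Y$, divided by the dimension,
is therefore at most
\[
C\sum_{a=1}^r(f^2T^2)^a\,\frac{e_{r-a}^2}{e_{r-1}^2}
\le Cl^4\sum_{a=1}^rf^{5a}\le Cd^4f .
\]
By the Hoffman--Wielandt inequality we may replace $Y/d^2$ by its diagonal
part.

In $\Sigma$ we may sum over occupied orbitals instead of shells. On the
remaining states this changes $\Sigma$ on average by at most
$Cf^2T=o(d^2)$. For a random basis state, consider the numbers
$u=d|\theta|/2$ of the occupied orbitals. Their factorial moments converge
to those of a Poisson process on $(0,\infty)$ of density $2/\pi$. An
orbital contributes $d^{-2}\cot^2(u/d)$ to $\Sigma/d^2$. This is at most
$u^{-2}$ and tends to $u^{-2}$. The orbitals with $u>U$ contribute
$O(1/U)$ on average. Thus $\Sigma/d^2$ converges in distribution to the
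sum of $u^{-2}$ over the Poisson process. The Laplace transform of that
sum is
\[
\exp\Big(-\frac2\pi\int_0^\infty(1-e^{-s/u^2})\,du\Big)
=\exp\big(-2\sqrt{s/\pi}\,\big),
\]
which is the transform of the density~(\ref{levy}). The error in
Eq.~(\ref{diag}), divided by $d^2$, is at most $Cf^2(\Sigma/d^2)^2$ and
tends to zero in probability. Since $d/m\to1$, Theorem~\ref{thm2} follows.

\section{Spectral Fluctuations}
\label{flu}

Let $k\ge2$ and $m>k$ be fixed, and let $l\to\infty$. Almost all
eigenvalues of $V_k$ vanish, and almost all the others occur in multiplets
of size $2^d$. A comparison with Poissonian statistics is meaningful only
after these degeneracies are removed. We keep the sectors with
$|\mathcal B|=d$ and count each multiplet once. These sectors contain all
but a fraction $O(1/l)$ of the non--zero eigenvalues.

\subsection{The Case $m=k+1$}

By Eq.~(\ref{main}), the levels are the values at $x=x_j$ of the
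polynomial $\sum_{a=1}^r(-1)^{a-1}x^ae_{r-a}/e_{r-1}$. They increase with
$x_j$, since blocking a shell with larger $x_j$ lowers $e_r^0$. On bounded
intervals the derivative of the polynomial is $1+O(l^{-2})$, and the
angles $\theta_j$ are equally spaced. Hence the ratio of consecutive
spacings tends to one, uniformly on compact intervals of $y>0$. The
spectrum is locally a picket fence and is not Poissonian.

\subsection{The Case $m=k+2$}

We now label a shell by $i=l(\pi-\theta)/2\pi$, so that
$x=\tan^2(\pi i/l)$. The label is positive and lies in $\mathbb Z+\sigma$,
where $\sigma=0$ for odd $l-\kappa$ and $\sigma=1/2$ otherwise. For blocked
shells $i<j$ we put $\xi_{ij}=(l/\pi)^2y$. This quantity increases with
$i$ and with $j$. Let $X=l^\alpha$ with $0<\alpha<4/3$. For
$i^2+j^2=O(X)$, Eq.~(\ref{diag}) gives
\begin{equation}
\label{quart}
\xi_{ij}=i^2+j^2+\varepsilon\,(i^4+j^4)+O(X^3/l^4),
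\qquad\varepsilon=\frac{2\pi^2}{3l^2}.
\end{equation}
By monotonicity this covers all levels with $\xi_{ij}=O(X)$. Their mean
density is $\pi/8$. For continuous $F$ of compact support we define
\[
R(F)=\frac1X\sum_{X\le\xi_{ij}\le2X}\ \sum_{(i',j')\ne(i,j)}
F(\xi_{ij}-\xi_{i'j'}).
\]

\begin{theorem}
\label{thm3}
Let $k\ge2$ be fixed, $m=k+2$, $X=l^\alpha$ and $l\to\infty$. If
$0<\alpha<1$, then $R(F)\to\infty$ whenever $F\ge0$ and $F(0)>0$. If
$1<\alpha<16/15$, then $R(F)$ tends to the Poissonian value
$(\pi/8)^2\int F$.
\end{theorem}

For $\alpha<1$ we have $\xi_{ij}=i^2+j^2+o(1)$. Landau showed that the
number of sums of two integer squares below $X$ is
$O(X/\sqrt{\ln X})$~\cite{lan}. We apply this to $4(i^2+j^2)$. By the
Cauchy--Schwarz inequality, at least a constant times $X\sqrt{\ln X}$
pairs of levels lie at distance $o(1)$. This proves the first statement.

For $\alpha>1$ the quartic term in Eq.~(\ref{quart}) separates these
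clusters. The second statement is proved in the Appendix, and no average
over parameters is taken. It is an instance of the Berry--Tabor
conjecture~\cite{bt}. For flat tori with Diophantine parameters, results
of this kind were obtained in Refs.~\cite{emm,mar}.

\section{Conclusions}
\label{con}

For $2\le k\le m\le l/2$, the minimal embedded ensemble is integrable, as
anticipated in Ref.~\cite{brw}. The reason is the
relation~(\ref{inter}): adding $r$ pairs reverses the coupling of a Gaudin
magnet when that coupling equals $r$. At this value the differential
equation of the magnet acquires a logarithm at the origin. With the
normalization used here, the coefficient of the logarithm is the
eigenvalue of $W$. Eqs.~(\ref{wro}) and~(\ref{main}) give the whole
non--zero spectrum.

The statistical properties differ from those suggested in
Ref.~\cite{brw}. For fixed $k$ and $k\ll m\ll l$, where the embedded
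Gaussian ensembles have a Gaussian level density~\cite{mon}, the minimal
ensemble has a L\'evy density. Its fluctuations are not always
Poissonian, even after degeneracies are removed.

Our results on fluctuations are partial. Theorem~\ref{thm3} concerns the
pair correlation of a vanishing fraction of the levels, and its upper
limit $16/15$ comes from the method. We have not determined the local
statistics in the bulk for $m\ge k+2$, nor the level density at fixed
$m/l$.

\appendix

\section{Calculation of the Pair Correlation}

We use the classical treatment of shifted sums of two squares by
Kloosterman sums~\cite{est}. Apart from $i,j,\sigma,\varepsilon,\alpha,X$
and $F$, the notation is local to this Appendix. The number $\delta>0$ is
arbitrarily small, and $(\cdot,\cdot)$ denotes a greatest common divisor
where appropriate.

Let $M=\sqrt X$ and $\mu=\varepsilon M^4$. Then $\mu$ is of order
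$M^{4-4/\alpha}$. As $1<\alpha<16/15$, we can choose $\beta$ with
$0<4-4/\alpha<\beta<1/4$. We put $D=\lfloor M^{1-\beta}\rfloor$ and
$\Delta_p=i^p+j^p-i'^p-j'^p$. By Eq.~(\ref{quart}) and approximation from
above and below, it suffices to prove
\begin{equation}
\label{goal}
\sum g\Big(\frac{i^2+j^2}{M^2}\Big)F(\Delta_2+\varepsilon\Delta_4)
=M^2\Big(\frac\pi8\Big)^2\int g\int F+o(M^2)
\end{equation}
for smooth $F$ and $g$ with compact supports in $\mathbb R$ and
$(0,\infty)$. The sum runs over distinct pairs with $0<i<j$ and
$0<i'<j'$. We sort its terms by the integer $h=\Delta_2$, which is
$O(\mu)$.

\subsection{The Terms with $h=0$}

Here $\Delta_4=2(i^2-i'^2)(i^2-j'^2)$. Neither factor vanishes, and one of
them must be $O(M^2\mu^{-1/2})$. We have $i^2-i'^2=j'^2-j^2$ and
$i^2-j'^2=i'^2-j^2$. By the divisor bound, a given non--zero value of
either factor leaves $O(M^\delta)$ possibilities for the four labels.
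These terms contribute $O(M^{2+\delta}\mu^{-1/2})=o(M^2)$.

\subsection{Counting for Fixed $h\ne0$}

We use the integer coordinates $a=i-i'$, $b=i+i'$ and $c=j+j'$. Then
$j'-j=(ab-h)/c$. Both $a$ and $b$ are $O(M)$, and $c$ is of order $M$.
The four labels lie in $\mathbb Z+\sigma$ exactly when
\begin{equation}
\label{cong}
a+b\equiv2\sigma\pmod2,\qquad
ab\equiv h':=h+c(c+2\sigma)\pmod{2c}.
\end{equation}
Let $c\,\gamma(c,h)$ be the number of solutions $a,b$ modulo $2c$.

For $N=2c$, detecting the congruence by additive characters gives
\[
\sum_{ab\equiv h'\ (N)}e^{2\pi\ii(ua+vb)/N}
=\sum_{s|(u,v,N)}s\ {\rm Kl}(h',uv/s^2;N/s).
\]
The Kloosterman sums obey Weil's bound
$|{\rm Kl}(x,y;N)|\le\tau(N)(x,y,N)^{1/2}N^{1/2}$, where $\tau$ counts
divisors~\cite{ik}. The sum is thus
$O(c^{1/2+\delta}(h,c)^{1/2}(u,v,c)^{1/2})$. Imposing the parity
condition replaces it by half the sum or difference of its values at
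$u,v$ and at $u+c,v+c$, so the same bound holds. We expand the indicator
functions of two intervals of $D$ integers in Fourier series modulo $2c$.
Their coefficients are $O(1/(1+|u|))$ for $|u|\le c$. The number of
solutions of Eqs.~(\ref{cong}) in a square of side $D$ is therefore
\begin{equation}
\label{square}
\frac{D^2}{4c}\,\gamma(c,h)+O\big(M^{1/2+\delta}(h,c)^{1/2}\big).
\end{equation}

To average $\gamma$ over $c$, let $s=(a,c)$, $a=sa_1$ and $c=sc_1$. For
given $a$, Eqs.~(\ref{cong}) have $s$ solutions $b$ if $s|h$ and
$h/s\equiv(a_1+c_1)(s+2\sigma)$ modulo $2$, and none otherwise. There are
$2\varphi(c_1)$ residues $a_1$ modulo $2c_1$ prime to $c_1$, where
$\varphi$ is Euler's function. Half of them are odd if $c_1$ is odd, and
all are odd if $c_1$ is even. The sums of $\varphi(c_1)/c_1$ over odd and
over even $c_1\le x$ are $4x/\pi^2$ and $2x/\pi^2$, with errors
$O(\ln x)$. Hence the sum of $\gamma(c,h)$ over $D$ consecutive values of
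$c$ is $D\,\mathfrak S(h)+O(M^\delta)$, where
\[
\mathfrak S(h)=\frac1{\pi^2}\sum_{s|h}\frac{\chi}{s},\qquad
\begin{array}{c|cc}
\chi&h/s\mbox{ even}&h/s\mbox{ odd}\\ \hline
s+2\sigma\mbox{ even}&12&0\\
s+2\sigma\mbox{ odd}&4&8
\end{array}
\]
Each row has mean $6$. The mean value of $\mathfrak S$, over positive or
over negative $h$, is therefore $(6/\pi^2)\sum_ss^{-2}=1$. Its mean square
is bounded, because $\mathfrak S(h)\le2\sum_{s|h}1/s$.

We sum the expression~(\ref{square}) over $c$ and use
$\sum_c(h,c)^{1/2}=O(DM^\delta)$. In a cube of side $D$ in the variables
$a,b,c$, the number of solutions is
\begin{equation}
\label{cube}
\mathfrak S(h)\int\frac{da\,db\,dc}{4c}
+O\big(DM^{1/2+\delta}+D^4M^{\delta-2}\big).
\end{equation}
In particular it is $O(D^3M^{\delta-1})$, since $\beta<1/4$.

\subsection{Summation over $h$}

We cover the range of $a,b,c$ by $O(M^3/D^3)$ such cubes. Real values of
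$a,b,c$ parametrize the cone $\Delta_2=0$ through $j'-j=ab/c$. A solution
with $\Delta_2=h$ lies within $O(\mu/M)$ of the corresponding point of the
cone. Over one cube, $\varepsilon\Delta_4$ therefore varies by
$O(\mu D/M)=o(1)$. Only $O(1)$ values of $h$ contribute in each cube, and
for each of them the summand in Eq.~(\ref{goal}) is constant up to
$O(\mu D/M)$.

The boundaries $i=0$, $i'=0$, $i=j$ and $i'=j'$ affect $O(M^2/D^2)$ cubes.
Indeed, the derivatives of $i$, $i'$, $j-i$ and $j'-i'$ with respect to
$a$ are bounded away from zero. By Eq.~(\ref{cube}), the terms with
$h\ne0$ give
\begin{equation}
\label{hsum}
\sum_{h\ne0}\mathfrak S(h)\int g\,F(h+\varepsilon\Delta_4)\,
\frac{da\,db\,dc}{4c}
+O\Big(M^{2+\delta}\Big[\frac{\mu D}M+\frac{M^{3/2}}{D^2}\Big]\Big).
\end{equation}
The integral is taken over the part of the cone with $0<i<j$ and
$0<i'<j'$. By the choice of $\beta$, the error is $o(M^2)$.

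The measure in Eq.~(\ref{hsum}) is $di\,dj\,di'\,dj'$ times the Dirac
delta function of $\Delta_2$. We put $i^2+j^2=M^2u$ and introduce polar
angles $\phi,\phi'\in(0,\pi/4)$. The measure becomes
$\frac14M^2du\,d\phi\,d\phi'$, and
\[
\varepsilon\Delta_4=\mu v,\qquad v=\tfrac14u^2(\cos4\phi-\cos4\phi').
\]
The image of $\frac14g(u)\,du\,d\phi\,d\phi'$ under $v$ has compact
support and mass $(\pi/8)^2\int g$. Its Fourier transform is proportional
to $\int g(u)J_0(tu^2/4)^2du=O(1/|t|)$, where $J_0$ is the Bessel
function. It therefore has a square--integrable density $p(v)$. The main
term in Eq.~(\ref{hsum}) equals
\[
M^2\int p(v)H(\mu v)\,dv,\qquad
H(x)=\sum_{h\ne0}\mathfrak S(h)F(h+x).
\]
Since $\mathfrak S$ has bounded mean square, the functions $H(\mu v)$ are
bounded in $L^2$ on bounded intervals. Since $\mathfrak S$ has mean one
and $\mu\to\infty$, their average over any fixed interval tends to
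$\int F$. Thus they converge weakly to the constant $\int F$. This gives
Eq.~(\ref{goal}) and completes the proof of Theorem~\ref{thm3}.

\end{document}
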